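\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem,upgreek}
\usepackage[square,authoryear]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{prob}[proposition]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\F}{\mathfrak F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\Let}{\coloneqq}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title[The price of unknown channel polarity]{The mean-square price of unknown
channel polarity for a noisy integrator with bounded inputs and finite memory}
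\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A scalar integrator with Gaussian noise is controlled over channels with bounded
i.i.d.\ multiplicative noise of nonzero mean. The channel law is known except
for one fixed sign per channel. The controller is a time-invariant function of
the last $k$ states, with norm at most $U$. We find the best worst-case
steady-state second moment as $U\to0$. It is asymptotic to an explicit constant
times $U^{-2}\log^2(1/\eta)$, where $\eta=U^3$ if $k=1$, and $\eta=U\sqrt k$ if
$2\le k=o(U^{-2})$. In particular, a static feedback can keep the state
mean-square bounded for all signs, one past state divides the optimal cost by
nine, and any further fixed number of past states gains nothing to leading
order. If $kU^2\to\infty$, not knowing the signs costs nothing to leading order.
\end{abstract}

\maketitle

\section{Introduction}

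A controller that acts through a network relies on a model of the link to its
actuators. The most basic item in such a model is the polarity of each channel,
that is, whether a positive command produces a positive input on average. It is
also an item that can be lost, for instance through a phase ambiguity at the
receiver.

For Lyapunov stable linear systems with unbounded noise, mean-square boundedness
under bounded inputs was established in \citep{Ram10}. \citet{Cha10} extended
this to control channels that multiply each input component by a random gain.
They use policies that depend on the last $k$ states, and they need a large
enough control authority. For erasure channels and symmetric process noise,
\citet{Mis18} showed that any positive authority suffices. All these designs
need the polarities. The policy of \citep{Cha10} divides each input by the mean
gain of its channel, and it pushes the state outward if the polarities are
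reversed.

An unknown control direction is usually handled by giving the controller an
internal state or a clock. Examples are the adaptive gains of \citep{Nus83}, the
Bayesian controller of \citep{BKR91}, minimax dual control \citep{Ran26}, and
bounded extremum seeking \citep{SK14}. The closest result to ours is that of
\citet{Sir22}. They obtain mean-square boundedness of a scalar, at worst
marginally stable plant with Gaussian noise, bounded inputs and unknown
parameters, including the control direction. Their controller learns the
parameters from the whole past. To our knowledge it has not been asked what an
unknown polarity costs when the controller keeps only $k$ states and has no
clock.

We answer this question for small control authority in the following setting:
\begin{itemize}[label=$\circ$,leftmargin=*]
\item the plant is a scalar integrator with Gaussian process noise and any
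number of inputs, and
\item the channel gains are bounded and i.i.d., their effective mean is nonzero,
and their law is known up to one sign per channel.
\end{itemize}
Our upper and lower bounds match, constants included, except when $k$ is
comparable to the inverse square of the authority. There they match in order.
The lower bounds cover all time-invariant Borel policies with the given memory.

Two older ideas guide the proofs. The lower bound compares the stationary laws
of one finite-memory device under two hypotheses, in the spirit of
\citep{HC70}. The upper bound extracts a net drift from a periodic force of zero
mean, as in a Brownian ratchet \citep{Mag93}.

\subsection*{Notation}
We write $\norm\cdot$ for the Euclidean norm, $\norm\cdot_\infty$ for the
supremum norm, $\odot$ for the entrywise product, and $*$ for convolution. We
set $\sgn0=1$. For an interval $I=[a,a']$, we put $|I|=a'-a$ and
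$[h]_I=h(a')-h(a)$. The relation $p\sim q$ means $p/q\to1$, and $p\asymp q$
means that $p/q$ lies between two positive constants.

\medskip
The model is described in \S\ref{s:problem}. The results are stated in
\S\ref{s:main} and proved in \S\ref{s:proofs}.

\section{Problem Setup}\label{s:problem}

We study the system
\begin{equation}\label{e:sys}
x_{t+1}=x_t+\xi_t+w_t,\qquad \xi_t\Let B(\theta\odot\nu_t\odot u_t),
\qquad t=0,1,\ldots
\end{equation}
Here $x_t\in\R$ is the state, $x_0$ is given, $u_t\in\R^m$ is the input,
$B\in\R^{1\times m}$, and $\nu_t\in\R^m$ is the channel noise. The
\emph{polarity} $\theta\in\{-1,1\}^m$ is constant and unknown to the controller.
For $\theta=(1,\ldots,1)$ this is the model of \citep{Cha10} with $A=1$.

\begin{assumption}\label{a:basic}\mbox{}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The $w_t$ are i.i.d.\ Gaussian with mean $0$ and variance $\sigma^2>0$.
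\item The $\nu_t$ are i.i.d., bounded, and independent of $(w_t)$. The entries
of $\nu_t$ may be dependent.
\item The vector of mean gains $\beta\Let B^{\mathsf T}\odot\EE[\nu_0]$ is not
zero.\hfill$\diamondsuit$
\end{enumerate}
\end{assumption}

Let $X_{t,k}\Let(x_{t-k+1},\ldots,x_t)$, with $x_s\Let x_0$ for $s<0$. A
\emph{$k$-history policy with authority $U$} is a Borel map $\pi:\R^k\to\R^m$
with $\norm{\pi(\cdot)}\le U$, applied as $u_t=\pi(X_{t,k})$. Policies are thus
time-invariant throughout this article, and $k=1$ means static state feedback. A
policy may depend on $B$, $\sigma$ and the law of $\nu_0$, but not on $\theta$.

\begin{prob}\label{prob:main}
Determine the behavior as $U\to0$ of
\[
\zeta_k(U)\Let\inf_\pi\ \max_{\theta\in\{-1,1\}^m}\ \limsup_{t\to\infty}
\EE[x_t^2],
\]
where $\pi$ ranges over the $k$-history policies with authority $U$, and $k$ may
depend on $U$.
\end{prob}

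Note that $\zeta_k(U)$ is finite exactly when one policy makes the state
mean-square bounded under every polarity.

\section{Main Results}\label{s:main}

The first result concerns histories that are too short to identify $\theta$.

\begin{proposition}\label{p:short}
Under Assumption \ref{a:basic}, the following hold as $U\to0$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For static feedback,
\[
\zeta_1(U)\sim\frac{81\,\sigma^4}{4\norm\beta_\infty^2U^2}\,\log^2\frac1U .
\]
\item If $k=k(U)\ge2$ and $kU^2\to0$, then
\[
\zeta_k(U)\sim\frac{9\,\sigma^4}{4\norm\beta_\infty^2U^2}\,
\log^2\frac1{U\sqrt k}.
\]
\end{enumerate}
\end{proposition}

The second result shows where the logarithm disappears.

\begin{proposition}\label{p:long}
Under Assumption \ref{a:basic}, let $U\to0$. If $kU^2$ stays bounded away from
zero, then $\zeta_k(U)\asymp U^{-2}$. If $kU^2\to\infty$, then
\[
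\zeta_k(U)\sim\frac{\sigma^4}{2\norm\beta^2U^2}.
\]
The last expression is also the asymptotic optimum, for every $k$, when $\theta$
is known.
\end{proposition}

\begin{example}
Let $m=1$ and $B=\sigma=1$, and let $\nu_t$ be Bernoulli with success
probability $p>0$, as in the scalar example of \citep{Cha10}. With known
polarity the optimum is asymptotic to $1/(2p^2U^2)$. With unknown polarity,
$p^2U^2\zeta_k(U)/\log^2(1/U)$ tends to
\[
\frac{81}4\ \text{ if }k=1,\qquad
\frac94\ \text{ if }k\ge2\text{ is fixed},\qquad
\frac{9(2-\alpha)^2}{16}\ \text{ if }k=\lceil U^{-\alpha}\rceil,\ 0<\alpha<2 .
\]
\end{example}

\begin{remark}
Here is an outline of the mechanism, for $\sigma=1$. Put
\begin{equation}\label{e:eta}
\eta\Let\begin{cases}U^3&\text{if }k=1,\\U\sqrt k&\text{if }k\ge2,\end{cases}
\qquad
L\Let\frac{3}{2\norm\beta_\infty U}\log\frac1\eta .
\end{equation}
A drift of order $U$ changes sign with $\theta$. The average drift that can be
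sustained for both signs is only of order $U\eta$. On its own it would confine
the state to a region of size $(U\eta)^{-1}$. Our policy uses this weak drift
only far from the origin. Nearer the origin it builds two wells, at $L$ and
$-L$, and the polarity decides which of them attracts. The distance $L$ is just
large enough to make escapes negligible in mean square.
\hfill$\triangleleft$
\end{remark}

\begin{remark}
Proposition \ref{p:short} involves $\norm\beta_\infty$, whereas Proposition
\ref{p:long} involves $\norm\beta$. With a short history, nothing is lost to
leading order by switching off all channels but the strongest.
\hfill$\triangleleft$
\end{remark}

\begin{remark}
That $\zeta_1(U)$ is finite is an effect of discrete time. The diffusions
$dx=\pm\pi(x)\,dt+dW$ have invariant densities $\exp(\pm2\int_0^x\pi)$. Their
product is $1$, so they cannot both be integrable. Lemma \ref{l:density} shows
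that in discrete time this obstruction survives through order $U^3$, and Lemma
\ref{l:ratchet} shows that it fails at order $U^4$.
\hfill$\triangleleft$
\end{remark}

\begin{remark}
We make no claim about time-varying policies, non-Gaussian process noise, or
states of higher dimension. We also do not identify the constant when $kU^2$ has
a finite positive limit.
\hfill$\triangleleft$
\end{remark}

\section{Proofs of Propositions \ref{p:short} and \ref{p:long}}\label{s:proofs}

We rely on two known results.

\begin{proposition}\label{p:known}\mbox{}
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item \textup{(Doob; see \citep{KS15}.)} Let a Markov chain on $\R^k$ have an
invariant probability, and suppose that for some $n$ all its $n$-step transition
laws are mutually equivalent. Then the invariant probability is unique, and the
law of the chain converges to it in total variation from every initial point.
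\item \textup{\citep[Theorem 1]{PR99}} Let $(Y_t)$ be a nonnegative process
adapted to $(\F_t)$, and let $a,J,M>0$ and $p>2$. Suppose that $Y_0\le J$, that
$\EE[Y_{t+1}-Y_t\mid\F_t]\le-a$ on $\{Y_t>J\}$, and that
$\EE[|Y_{t+1}-Y_t|^p\mid\F_t]\le M$. Then $\sup_t\EE[Y_t^r]<\infty$ for
$0<r<p-1$.
\end{enumerate}
\end{proposition}

Dividing $x_t$, $w_t$ and $B$ by $\sigma$, we may assume $\sigma=1$. We number
the channels so that $|\beta_1|=\beta_*\Let\norm\beta_\infty$. Positive
constants $c,C$, and those implied by $O(\cdot)$, depend only on $B$ and the law
of $\nu_0$, and may change from line to line. The authority $U$ is always taken
small. Let $\F_t$ be generated by $x_0$ and $(\nu_s,w_s)_{s<t}$, and by the
initial window if that is random. Put $\Delta_t\Let x_{t+1}-x_t$ and
$\beta_\theta\Let\theta\odot\beta$. Then
\[
|\xi_t|\le CU,\qquad \EE[\xi_t\mid\F_t]=\beta_\theta^{\mathsf T}u_t .
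\]

\begin{lemma}\label{l:stat}
Fix $\pi$ and $\theta$, and suppose that $\sup_t\EE[x_t^2]<\infty$. Then the
Markov chain $(X_{t,k})$ converges in total variation to an invariant
probability. The stationary density $\rho$ of $x_t$ satisfies
$\int x^2\rho\le\liminf_t\EE[x_t^2]$. If $\sup_t\EE[x_t^4]<\infty$, then
$\int x^4\rho<\infty$ and $\EE[x_t^2]\to\int x^2\rho$.
\end{lemma}

\begin{proof}
The $k$-step transition laws have positive densities bounded by $1$. The laws of
$X_{t,k}$, $t\ge k$, are tight and have uniformly bounded densities. Their
Ces\`aro means therefore have a weak limit point in $L^1(\R^k)$, and it is
invariant. Now apply Proposition \ref{p:known}(a), Fatou's lemma, and uniform
integrability.
\end{proof}

\begin{lemma}\label{l:density}
Let $\xi(y)$, $y\in\R$, be random variables whose laws depend measurably on $y$,
with $|\xi(y)|\le CU$, and put $b(y)\Let\EE[\xi(y)]$. Let $\rho$ be an invariant
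probability density of the chain $y\mapsto y+\xi(y)+w$, where $w$ is an
independent standard Gaussian. Then for every bounded interval $I$,
\begin{equation}\label{e:first}
|(\log\rho)'|\le CU,\qquad
\Bigl|[\log\rho]_I-2\int_Ib\Bigr|\le CU+CU^3|I|.
\end{equation}
If the chain $y\mapsto y-\xi(y)+w$ also has an invariant probability density
$\rho^-$, then
\begin{equation}\label{e:even}
\bigl|[\log(\rho\rho^-)]_I\bigr|\le CU^2+CU^4|I|.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a fixed point.} Let $\Lambda$ be the function with Fourier
transform $q^2/(e^{q^2/2}-1)$. It is even and entire, it is real on $\R$, and
$\int\Lambda=2$. The poles of the transform satisfy
$|\operatorname{Im}q|\ge\sqrt{2\uppi}>2$. Shifting the contour therefore gives
$|\Lambda(x+s)|\le Ce^{-2|x|}$ for real $x$ and complex $s$ with $|s|\le1$. For
complex $z$ define
\[
K_z(x,y)\Let\EE\int_0^{z\xi(y)}\Lambda(x-y-s)\,ds,\qquad
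(\Phi_zg)(x)\Let\int K_z(x,y)\exp\Bigl(\int_x^yg\Bigr)dy .
\]
There is $c_0>0$ such that $|K_z(x,y)|\le\frac14e^{-2|x-y|}$ for
$|z|\le c_0/U$. For these $z$, the map $\Phi_z$ sends the unit ball of the
bounded continuous complex functions into itself, with Lipschitz constant
$\frac12$. Its fixed point $g^z$ is a uniform limit of iterates that are
holomorphic in $z$, and $g^0=0$. By Cauchy's estimates,
\begin{equation}\label{e:series}
g^z=\sum_{j\ge1}z^jg_j,\qquad \norm{g_j}_\infty\le(U/c_0)^j .
\end{equation}

\emph{Step 2: identification.} Let $r(x)\Let\exp\int_0^xg^1$. Then
$r(x)\le e^{|x|}$ and $r'(x)=\int K_1(x,y)r(y)\,dy$. Let $\varphi$ be the
standard Gaussian density, and put
$Q(x)\Let\int_{-\infty}^x\varphi-\one_{\{x>0\}}$. Integration by parts gives
$Q*r'=\varphi*r-r$, and Fourier transforms give $Q*\Lambda=\varphi'$.
Convolving the equation for $r'$ with $Q$, we obtain
\[
(\varphi*r)(x)-r(x)
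=\int\EE\bigl[\varphi(x-y)-\varphi(x-y-\xi(y))\bigr]r(y)\,dy .
\]
Hence $r$ is an invariant density, possibly of infinite mass. For each $a>0$ the
function $\min(\rho,ar)$ is subinvariant and integrable, so it is invariant. By
Proposition \ref{p:known}(a) it is a multiple of $\rho$. Since $a$ is arbitrary,
$r/\rho$ is constant. Thus $(\log\rho)'=g^1$, and likewise
$(\log\rho^-)'=g^{-1}$.

\emph{Step 3: the first two coefficients.} Expanding $g^z=\Phi_zg^z$ gives
$g_1=\Lambda*b$ and
\[
g_2(x)=\int\Lambda(x-y)\,b(y)\Bigl(\int_x^yg_1\Bigr)dy
-\tfrac12\bigl(\Lambda*\EE[\xi(\cdot)^2]\bigr)'(x).
\]
Whenever $|F(x,y)|\le Me^{-|x-y|}$, we have
\begin{equation}\label{e:swap}
\Bigl|\int_I\int_\R\bigl(F(x,y)-F(y,x)\bigr)dy\,dx\Bigr|\le4M,
\end{equation}
because the integral over $I\times I$ vanishes. Taking
$F(x,y)=\Lambda(x-y)b(y)$ gives $\int_Ig_1=2\int_Ib+O(U)$.

The second term of $g_2$ has integral $O(U^2)$ over $I$. For the first term,
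apply \eqref{e:swap} to its integrand $F$, with $M=CU^2$. By Fubini's theorem,
\[
\int F(y,x)\,dy=b(x)\,(\Lambda_1*\Lambda*b)(x),\qquad
\Lambda_1(s)\Let\sgn(s)\int_{|s|}^\infty\Lambda .
\]
The function $\Lambda_1*\Lambda$ is odd and $O(e^{-|x|})$. So the kernel
$b(x)(\Lambda_1*\Lambda)(x-y)b(y)$ is antisymmetric, and by \eqref{e:swap} its
integral over $I\times\R$ is $O(U^2)$. We conclude that $\int_Ig_2=O(U^2)$,
whatever the length of $I$. Now \eqref{e:first} follows from \eqref{e:series}.
So does \eqref{e:even}, since the odd terms cancel in $g^1+g^{-1}$.
\end{proof}

Lemma \ref{l:density} applies to policies with memory as well, by the usual
device of conditioning on the current state \citep{Gyo86}. In the stationary
regime, give $\xi(y)$ the conditional law of $\xi_t$ given $x_t=y$. The
stationary density of $x_t$ is invariant for the resulting chain. It therefore
satisfies \eqref{e:first} with
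\begin{equation}\label{e:b}
b(y)=\EE[\beta_\theta^{\mathsf T}u_t\mid x_t=y].
\end{equation}
The conditional law of $u_t$ may depend on $\theta$. The next lemma bounds the
effect of this dependence.

\begin{lemma}\label{l:history}
Let $kU^2\le1$, and let $\pi$ be a $k$-history policy with authority $U$. Put
$\bar\pi(x)\Let\EE[\pi(x+Z_{k-1},\ldots,x+Z_1,x)]$, where $(Z_j)$ is a standard
Gaussian random walk. If the state is mean-square bounded under $\theta$, then
its stationary density $\rho$ satisfies, for every bounded interval $I$,
\[
\Bigl|[\log\rho]_I-2\int_I\beta_\theta^{\mathsf T}\bar\pi\Bigr|
\le CU\sqrt k\,(1+U|I|).
\]
\end{lemma}

\begin{proof}
For $k=1$ this follows from \eqref{e:first}. Let $n\Let k-1\ge1$, and work in
the stationary regime. Let $\EE^0_y$ denote expectation when $(x_0,\ldots,x_n)$
is a standard Gaussian random walk started at $y$. Let $\mathcal L$ be the
density, with respect to this walk, of the true conditional law given $x_0=y$.

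Then $\mathcal L=\prod_{s<n}\mathcal L_s$, where $\mathcal L_s$ is an average of
$\exp(a\Delta_s-a^2/2)$ over $|a|\le CU$, with weights that depend on
$x_0,\ldots,x_s$. Jensen's inequality gives
$\EE^0_y[\mathcal L^p]\le e^{CkU^2}$ for $p=2,4$. Hence
$\EE^0_y[(\mathcal L-1)^2]\le CkU^2$ and $\EE^0_y[\mathcal L^4]\le C$. By
\eqref{e:first}, the ratio $\mathcal R\Let\rho(x_0)/\rho(x_n)$ satisfies
$|\log\mathcal R|\le CU|x_n-x_0|$, so $\EE^0_y[(\mathcal R-1)^4]\le Ck^2U^4$.
Together these bounds give
\[
\EE^0_y[(\mathcal L\mathcal R-1)^2]\le CkU^2 .
\]
Put $\psi\Let\one_I(x_n)\,\beta_\theta^{\mathsf T}\pi(x_0,\ldots,x_n)$. By
\eqref{e:b}, and by reversibility of the walk with respect to Lebesgue measure,
\[
\int_Ib=\EE\Bigl[\frac{\psi}{\rho(x_n)}\Bigr]
=\int\EE^0_y[\psi\mathcal L\mathcal R]\,dy,\qquad
\int_I\beta_\theta^{\mathsf T}\bar\pi=\int\EE^0_y[\psi]\,dy .
\]
By the Cauchy--Schwarz inequality, these two numbers differ by at most
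\[
CU^2\sqrt k\int\PP^0_y(x_n\in I)^{1/2}dy\le CU^2\sqrt k\,(|I|+\sqrt k).
\]
Substitution into \eqref{e:first} completes the proof.
\end{proof}

We next construct a policy that moves the state to the left under every
polarity. We shall use the following fact, which is an integration by parts. Let
$d$ be a bounded function with a primitive bounded by $CU^2$. Let $\chi$ take
values in $\{-1,1\}$ and have at most two jumps. Then
\begin{equation}\label{e:dither}
\sup_{a\in\R}\bigl|\EE[(d\chi)(a+w_0)]\bigr|\le CU^2 .
\end{equation}
Recall $\eta$ and $L$ from \eqref{e:eta}. For $\eta\le1$ we have
$U\le U\sqrt k\le\eta^{1/3}$.

\begin{lemma}\label{l:ratchet}
If $\eta$ is small enough, there are a $k$-history policy $\pi^\circ$ with
authority $U$ and an integer $n\le U^{-2}$ with the following property. For
every $\theta$ and every value of $X_{t,k}$, if $\pi^\circ$ is used from time
$t$ on, then
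\[
\EE[\xi_{t+n}\mid\F_t]\le-cU\eta .
\]
\end{lemma}

\begin{proof}
We use only the first channel and treat $u_t$ as a scalar. Thus
$\xi_t=\gamma_tu_t$ with $\gamma_t\Let B_1\theta_1\nu_{t,1}$. Put
$m_j\Let\EE[\gamma_t^j]$. Then $|m_1|=\beta_*$, and neither $m_2$ nor $m_1m_3$
depends on $\theta$.

\emph{The case $k\ge2$.} Let $n\Let k-1$ and $d(x)\Let\sgn\sin(x/U^2)$. Define
$\pi^\circ$ by
\[
u_t=\frac U3\Bigl(2d(x_t)
-\tanh\Bigl(\frac1{\sqrt n}\sum_{s=t-n}^{t-1}d(x_s)\Delta_s\Bigr)\Bigr).
\]
Condition on $\F_t$, and put $S_j\Let\sum_{s=t}^{t+j-1}d(x_s)\Delta_s$. The
summands equal $\gamma_sv_s+d(x_s)w_s$. Here $v_s\Let d(x_s)u_s\in[U/3,U]$ is
$\F_s$-measurable, and $d(x_s)w_s$ is a standard Gaussian independent of $\F_s$
and $\gamma_s$. With $G$ a standard Gaussian, let
\[
h_j(y)\Let\EE\tanh\bigl((y+\sqrt{n-j}\,G)/\sqrt n\bigr).
\]
Since $|h_j''|\le C/n$, Taylor's formula gives
\[
\EE[h_{j+1}(S_{j+1})\mid\F_{t+j}]
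=h_j(S_j)+m_1v_{t+j}h_j'(S_j)+O(U^2/n).
\]
We have $h_j'>0$ everywhere, and $h_j'(y)\ge c/\sqrt n$ for $|y|\le3\sqrt n$.
For small $\eta$, the event $|S_j|\le3\sqrt n$ has probability at least $3/4$.
Summing over $j$ and using $h_0(0)=0$, we get
\[
m_1\EE[\tanh(S_n/\sqrt n)\mid\F_t]\ge cU\sqrt n-CU^2 .
\]
By \eqref{e:dither}, $\EE[d(x_{t+n})\mid\F_t]=O(U^2)$. Hence
$\EE[\xi_{t+n}\mid\F_t]\le-cU^2\sqrt n+CU^3$, which suffices.

\emph{The case $k=1$.} Let
\[
\pi^\circ(x)\Let\tfrac U2f(\omega x),\qquad f(y)\Let\cos y+\tau\sin3y .
\]
We take $\tau\Let-\sgn(m_1m_3)$ if $m_3\ne0$, and $\tau\Let1$ otherwise. The
large constant $\omega$ is chosen below. With $z\Let\omega U/2$, the phase
$y_t\Let\omega x_t\bmod2\uppi$ obeys
\[
y_{t+1}=y_t+z\gamma_tf(y_t)+\omega w_t .
\]
Its transition density is bounded below uniformly in $z$. So its law converges
to an invariant density $p$ at a geometric rate that is uniform in $z$ and in
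the initial point. Write $\av\cdot$ for the mean over the circle, and normalize
so that $\av p=1$.

Put $G_q\Let(e^{\omega^2q^2/2}-1)^{-1}$ for integers $q\ne0$. Invariance of $p$
reads
\[
\av{pe^{-\ii qy}}
=G_q\bigl\langle pe^{-\ii qy}\,\EE[e^{-\ii qz\gamma_0f(y)}-1]\bigr\rangle .
\]
Let $T_j$ be the Fourier multiplier with symbol $(-\ii q)^jG_q/j!$ for $q\ne0$,
and $0$ for $q=0$. For fixed $\omega$ we obtain, uniformly on the circle,
\[
p=1+\sum_{j=1}^3z^jm_jT_j(f^jp)+O(z^4).
\]
Substitute this relation into itself to expand $\av{fp}$ in powers of $z$. The
constant term is $\av f=0$. The linear term is $m_1\av{fT_1f}$, which vanishes
because $T_1$ is antisymmetric. The terms of order $z^2$ are cubic in $f$, and
they vanish because $f(y+\uppi)=-f(y)$. Thus $\av{fp}=\Gamma z^3+O(z^4)$, where
\begin{align*}
\Gamma={}&m_3\av{fT_3(f^3)}+m_1m_2\av{fT_2(f^2T_1f)}\\
&+m_1m_2\av{fT_1(fT_2(f^2))}+m_1^3\av{fT_1(fT_1(fT_1f))}.
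\end{align*}

Now let $\omega\to\infty$, so that $G_q\sim G_1^{q^2}$. Each of the last two
terms applies one multiplier to a function with only even harmonics, so both are
$O(G_1^5)$. Up to errors $O(G_1^9)$,
\[
T_1f=G_1\sin y,\qquad T_2^*f=-\tfrac12G_1\cos y,\qquad
T_3^*f=\tfrac16G_1\sin y .
\]
Moreover $\av{f^3\sin y}=3\tau/8$ and $\av{f^2\sin y\cos y}=\tau/4$. Therefore
\[
m_1\Gamma=\frac\tau{16}m_1m_3G_1-\frac\tau8m_1^2m_2G_1^2+O(G_1^5).
\]
By the choice of $\tau$ this is negative for large $\omega$, and $m_1\Gamma$
does not depend on $\theta$. Fix such an $\omega$. With
$n\Let\lceil1/U\rceil$ we conclude that
\[
\EE[\xi_{t+n}\mid\F_t]=\tfrac U2m_1\av{fp}+O(e^{-cn})\le-cU^4 .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:upper}
If $\eta$ is small enough, then $\zeta_k(U)\le(L+C/U)^2$.
\end{lemma}

\begin{proof}
Again we use only the first channel. Set
\[
u_t\Let\begin{cases}
U&\text{if }|x_t|\le L,\\
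-U&\text{if }L<|x_t|\le2L,\\
\pi^\circ(X_{t,k})&\text{if }x_t>2L,\\
-\pi^\circ(-X_{t,k})&\text{if }x_t<-2L.
\end{cases}
\]

\emph{Step 1: the tails.} Take $n$ from Lemma \ref{l:ratchet}, and put
\[
T\Let\lceil U^{-2}\rceil,\qquad
Y_t\Let U\bigl(\EE[x_{t+n}\mid\F_t]-2L\bigr),\qquad D\Let Y_{t+T}-Y_t .
\]
Then $Y_t$ is a function of $X_{t,k}$, and $|Y_t-U(x_t-2L)|\le C$. Also
$|D|\le C+2|G|$ for a standard Gaussian $G$ independent of $\F_t$, and
\[
\EE[D\mid\F_t]=U\sum_{j=0}^{T-1}\EE[\xi_{t+n+j}\mid\F_t].
\]
Suppose that $Y_t>0$. In $2T$ steps the inputs move the state by at most $C/U$.
By the Gaussian maximal inequality, the state stays above $2L$ during $[t,t+2T]$
except with probability at most $Ce^{-cY_t^2}$. While it does, it agrees with
the process that uses $\pi^\circ$ from time $t$ on. Lemma \ref{l:ratchet} thus
gives
\[
\EE[D\mid\F_t]\le-c\eta+Ce^{-cY_t^2}\qquad\text{on }\{Y_t>0\}.
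\]
Let $h(y)\Let e^{\lambda\max(y,0)}$, where $\lambda$ is a small constant times
$\eta$. For $y>0$ we use
\[
h(y+D)\le h(y)e^{\lambda D}+\lambda|D|\one_{\{|D|>y\}},\qquad
\EE[e^{\lambda D}\mid\F_t]\le1+\lambda\EE[D\mid\F_t]+C\lambda^2 .
\]
For $y\le0$ we use $h(y+D)\le1+\lambda|D|e^{|D|}\one_{\{|D|>|y|\}}$. In both
cases,
\begin{equation}\label{e:drift}
\EE[h(Y_{t+T})\mid\F_t]
\le h(Y_t)-c\eta^2h(Y_t)\one_{\{Y_t>0\}}+C\eta e^{-cY_t^2}.
\end{equation}
Hence $\sup_t\EE[h(Y_t)]<\infty$. The same argument applies to $-x_t$. So
$\sup_t\EE[x_t^4]<\infty$, and Lemma \ref{l:stat} applies.

In the stationary regime $h(Y_t)$ is integrable, by Fatou's lemma. Taking
expectations in \eqref{e:drift} and using $|(\log\rho)'|\le CU$, we find
\[
\EE\bigl[h(Y_t)\one_{\{Y_t>0\}}\bigr]
\le\frac C\eta\,\EE\bigl[e^{-cY_t^2}\bigr]\le\frac{C\rho(2L)}{U\eta}.
\]
The event $\{x_t>2L,\ Y_t\le0\}$ is contained in $\{2L<x_t\le2L+C/U\}$, whose
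probability is at most $C\rho(2L)/U$. Adding the left tail, we obtain
\begin{equation}\label{e:tail}
\int_{|x|>2L}e^{\lambda U(|x|-2L)}\rho(x)\,dx
\le\frac{C\bigl(\rho(2L)+\rho(-2L)\bigr)}{U\eta}.
\end{equation}

\emph{Step 2: the wells.} Suppose that $\theta_1\beta_1>0$; the other case is
the mirror image. By \eqref{e:b}, $b(x)=\beta_*U$ for $|x|\le L$, and
$b(x)=-\beta_*U$ for $L<|x|\le2L$. The first bound in \eqref{e:first} and
$\int\rho=1$ give $\rho(L)\le CU$. Since $U^3L\le C$ and
$e^{-2\beta_*UL}=\eta^3$, the second bound gives
\[
\rho(x)\le CUe^{-2\beta_*U|x-L|}\ \text{ on }[0,2L],\qquad
\rho(x)\le CU\eta^3\ \text{ on }[-2L,0].
\]
In particular the right-hand side of \eqref{e:tail} is at most $C\eta^2$.
Adding the contributions of $[0,2L]$, of $[-2L,0]$ and of the tails,
\[
\int(x-L)^2\rho
\le CU^{-2}+CU\eta^3L^3+C\eta^2\bigl(L^2+(\lambda U)^{-2}\bigr)\le CU^{-2}.
\]
The triangle inequality in $L^2(\rho)$ proves the lemma.
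\end{proof}

\begin{proof}[Proof of Proposition \ref{p:short}]
Both assertions say that $\zeta_k(U)\sim L^2$ as $\eta\to0$. Lemma \ref{l:upper}
gives the upper bound.

For the lower bound, take a policy with
$R^2\Let\max_\theta\limsup_t\EE[x_t^2]<\infty$. By Lemma \ref{l:stat}, every
$\theta$ has a stationary density $\rho_\theta$ with
$\int x^2\rho_\theta\le R^2$. For every bounded interval $I$,
\begin{equation}\label{e:flat}
\bigl|[\log(\rho_\theta\rho_{-\theta})]_I\bigr|\le C+CU\eta|I|.
\end{equation}
For $k=1$ this follows from \eqref{e:even}. For $k\ge2$ it follows by adding the
estimates of Lemma \ref{l:history} for $\theta$ and $-\theta$.

Fix $\delta\in\,]0,1[$, and let $I_0\Let[-(1+\delta)R,(1+\delta)R]$. If
$\norm u\le U$, the average of $|\beta_\theta^{\mathsf T}u|$ over all $\theta$
is at most $\norm{\beta\odot u}\le\beta_*U$. We can therefore choose $\theta$
such that
\[
\int_{I_0}|\beta_\theta^{\mathsf T}\bar\pi|\le\beta_*U|I_0|.
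\]
By Chebyshev's inequality there are points $a_\pm\in I_0$ with
$\rho_{\pm\theta}(a_\pm)\ge c_\delta/R$, where $c_\delta$ denotes a positive
constant that may also depend on $\delta$. Apply Lemma \ref{l:history} between
$a_+$ and $a_-$. For $\eta$ small in terms of $\delta$, it gives
\[
\rho_\theta(a_-)\ge\frac{c_\delta}Re^{-4(1+2\delta)\beta_*UR}.
\]
By \eqref{e:flat}, it follows that
\[
\sqrt{\rho_\theta\rho_{-\theta}}\ge\frac{c_\delta}Re^{-2(1+2\delta)\beta_*UR}
\qquad\text{on }[a_-,a_-+(U\eta)^{-1}].
\]
The integral of $x^2$ over an interval of length $\ell$ is at least
$\ell^3/12$. Hence
\[
R^2\ge\int x^2\sqrt{\rho_\theta\rho_{-\theta}}
\ge\frac{c_\delta}{R(U\eta)^3}e^{-2(1+2\delta)\beta_*UR}.
\]
This says that $(UR)^3e^{2(1+2\delta)\beta_*UR}\ge c_\delta\eta^{-3}$. Absorbing
the cube into the exponential, we get
\[
2(1+3\delta)\beta_*UR\ge3\log(1/\eta)+\log c_\delta .
\]
Thus $R\ge(1-o(1))L/(1+3\delta)$, uniformly over policies. Let $\delta\to0$.
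\end{proof}

\begin{proof}[Proof of Proposition \ref{p:long}]
\emph{Lower bound.} Take any policy and any one polarity under which the state
is mean-square bounded. In \eqref{e:b} we have $|b|\le\norm\beta U$. So
\eqref{e:first} gives $\rho(y)\ge e^{-CU-\kappa|x-y|}\rho(x)$, with
$\kappa\Let2\norm\beta U+CU^3$. In the stationary regime, therefore,
\[
\PP(|x_t|>r)\ge e^{-CU}\kappa^{-1}\bigl(\rho(r)+\rho(-r)\bigr),\qquad r>0 .
\]
Integrating against $dr$ and against $2r\,dr$ gives
\begin{equation}\label{e:known}
\EE[x_t^2]\ge\frac{2e^{-CU}}\kappa\EE|x_t|\ge\frac{2e^{-2CU}}{\kappa^2}
\sim\frac1{2\norm\beta^2U^2}.
\end{equation}

\emph{The order of $\zeta_k$.} The quantity $\zeta_k$ is nonincreasing in $k$.
If $kU^2$ is bounded away from zero, apply Lemma \ref{l:upper} with history
length $\lfloor\varepsilon U^{-2}\rfloor\le k$, for a small fixed
$\varepsilon>0$. With \eqref{e:known} this gives $\zeta_k(U)\asymp U^{-2}$.

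\emph{The constant.} Suppose that $kU^2\to\infty$. Fix $\delta\in\,]0,1/4[$ and
a large $N$, and put $n\Let\lceil NU^{-2}\rceil<k$. Define
\begin{gather*}
d_i(x)\Let\sgn\sin(2^ix/U^2),\qquad
S_{i,t}\Let\sum_{s=t-n}^{t-1}d_i(x_s)\Delta_s,\\
u_{t,i}\Let\frac{\delta U}{\sqrt m}d_i(x_t)
-(1-\delta)U\frac{|\beta_i|}{\norm\beta}\sgn(x_t)\sgn(S_{i,t}).
\end{gather*}
Then $\norm{u_t}\le U$. Let $\mathcal E_t$ be the event that
$\sgn S_{i,t}\ne\sgn(\theta_i\beta_i)$ for some $i$ with $\beta_i\ne0$. We have
\begin{equation}\label{e:push}
\sgn(x_t)\,\EE[\xi_t\mid\F_t]
\le-\norm\beta U\,(1-2\delta-2\cdot\one_{\mathcal E_t}).
\end{equation}

Given $\F_{s-1}$, the sum $S_{j,s}$ is affine in $x_s$. So
$\sgn(x_s)\sgn(S_{j,s})$ has at most two jumps as a function of $x_s$. The
functions $d_i$, and $d_id_j$ for $i\ne j$, have primitives of size $O(U^2)$. By
\eqref{e:dither},
\[
\EE[d_i(x_s)\Delta_s\mid\F_{s-1}]=\theta_i\beta_i\delta U/\sqrt m+O(U^3).
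\]
After these means are subtracted, the terms with even $s$ and those with odd $s$
form two martingale difference sequences with bounded conditional eighth
moments. Apply Burkholder's inequality to the terms $s>t$ of $S_{i,t+n}$, and
bound the term $s=t$ directly. Markov's inequality then gives
\begin{equation}\label{e:err}
\PP(\mathcal E_{t+n}\mid\F_t)\le C_\delta\,n^4(nU)^{-8}\le C_\delta N^{-4}.
\end{equation}

Let $W_t\Let\EE[x_{t+n}\mid\F_t]$. It stays within $CnU$ of $x_t$, and its
conditional drift is $\EE[\xi_{t+n}\mid\F_t]$. By \eqref{e:push} and
\eqref{e:err}, for large $N$ the process $|W_t|$ has a uniformly negative drift
outside a bounded set. Proposition \ref{p:known}(b) with $p=6$ gives
$\sup_t\EE[x_t^4]<\infty$. By Lemma \ref{l:stat} we may pass to the stationary
regime.

Put $M_j\Let U^j\EE|x_t|^j$. We have
$|x_{t+n}-x_t|\le CN/U+|\sum_{s=t}^{t+n-1}w_s|$. With \eqref{e:err} and the
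Cauchy--Schwarz inequality, this yields
\[
U^j\,\EE\bigl[|x_{t+n}|^j\one_{\mathcal E_{t+n}}\bigr]\le C_\delta(1+M_j)/N,
\qquad j=1,2 .
\]
Stationarity of $\EE[x_t^2]$ and $\EE|x_t|^3$, together with Taylor's formula,
gives
\[
-2\EE[x_t\xi_t]\le1+CU^2,\qquad
-\EE[x_t|x_t|\xi_t]\le(1+CU^2)\EE|x_t|+C .
\]
Inserting \eqref{e:push}, we obtain
\begin{align*}
\norm\beta\bigl((1-2\delta)M_1-C_\delta(1+M_1)/N\bigr)&\le\tfrac12+CU^2,\\
\norm\beta\bigl((1-2\delta)M_2-C_\delta(1+M_2)/N\bigr)&\le(1+CU^2)M_1+CU .
\end{align*}
Let $U\to0$, then $N\to\infty$, and then $\delta\to0$. This gives
$\limsup U^2\zeta_k(U)\le1/(2\norm\beta^2)$, which matches \eqref{e:known}.

If $\theta$ is known, the static relay
$u_t=-U\sgn(x_t)\beta_\theta/\norm\beta$ satisfies \eqref{e:push} with
$\delta=0$ and $\mathcal E_t=\emptyset$. The same computation applies to it.
Since \eqref{e:known} was proved for each polarity separately, the last
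assertion follows.
\end{proof}

\begin{thebibliography}{13}

\bibitem[Bene\v s et al.(1991)]{BKR91}
V.~E. Bene\v s, I.~Karatzas, and R.~W. Rishel. The separation principle for a
Bayesian adaptive control problem with no strict-sense optimal law. In
\emph{Applied Stochastic Analysis}, Gordon and Breach, 1991.

\bibitem[Chatterjee et al.(2010)]{Cha10}
D.~Chatterjee, S.~Amin, P.~Hokayem, J.~Lygeros, and S.~S. Sastry. Mean-square
boundedness of stochastic networked control systems with bounded control inputs.
arXiv:1004.0793, 2010.

\bibitem[Gy\"ongy(1986)]{Gyo86}
I.~Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes
having an It\^o differential. \emph{Probab. Theory Related Fields}, 71:501--516,
1986.

\bibitem[Hellman and Cover(1970)]{HC70}
M.~E. Hellman and T.~M. Cover. Learning with finite memory. \emph{Ann. Math.
Statist.}, 41:765--782, 1970.

\bibitem[Kulik and Scheutzow(2015)]{KS15}
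A.~Kulik and M.~Scheutzow. A coupling approach to Doob's theorem. \emph{Rend.
Lincei Mat. Appl.}, 26:83--92, 2015.

\bibitem[Magnasco(1993)]{Mag93}
M.~O. Magnasco. Forced thermal ratchets. \emph{Phys. Rev. Lett.},
71:1477--1481, 1993.

\bibitem[Mishra et al.(2018)]{Mis18}
P.~K. Mishra, D.~Chatterjee, and D.~E. Quevedo. Stabilizing stochastic
predictive control under Bernoulli dropouts. \emph{IEEE Trans. Automat.
Control}, 63, 2018. arXiv:1603.06234.

\bibitem[Nussbaum(1983)]{Nus83}
R.~D. Nussbaum. Some remarks on a conjecture in parameter adaptive control.
\emph{Systems Control Lett.}, 3:243--246, 1983.

\bibitem[Pemantle and Rosenthal(1999)]{PR99}
R.~Pemantle and J.~S. Rosenthal. Moment conditions for a sequence with negative
drift to be uniformly bounded in $L^r$. \emph{Stochastic Process. Appl.},
82:143--155, 1999.

\bibitem[Ramponi et al.(2009)]{Ram10}
F.~Ramponi, D.~Chatterjee, A.~Milias-Argeitis, P.~Hokayem, and J.~Lygeros.
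Attaining mean square boundedness of a marginally stable noisy linear system
with a bounded control input. arXiv:0907.1436, 2009.

\bibitem[Rantzer(2026)]{Ran26}
A.~Rantzer. Minimax optimal dual control -- the single input case.
arXiv:2604.18550, 2026.

\bibitem[Scheinker and Krsti\'c(2014)]{SK14}
A.~Scheinker and M.~Krsti\'c. Extremum seeking with bounded update rates.
\emph{Systems Control Lett.}, 63:25--31, 2014.

\bibitem[Siriya et al.(2022)]{Sir22}
S.~Siriya, J.~Zhu, D.~Ne\v si\'c, and Y.~Pu. Learning-based adaptive control for
stochastic linear systems with input constraints. arXiv:2209.07040, 2022.

\end{thebibliography}

\end{document}
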